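\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\lf}{\mathrm{leaf}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}

\title{Extended formulations from decision diagrams via node elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two principal results of Kurokawa
et al.\ on linear constraints compressed into a decision diagram. Their main
theorem replaces a system $Ax\ge b$ by one inequality for each edge of the
diagram. We derive it from a single reversible step: eliminating the variable of
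a node is the same as bypassing that node. Then we turn to their iteration bound
for soft margin optimization on the diagram, whose proof takes five lemmas and a
dual program. We prove it from one second derivative and one telescoping sum.
For the same algorithm with the same parameters, this lowers the bound from
$144D^2L/\eps^2$ to $48DL/\eps^2$, where $D$ is the depth of the diagram, $\eps$
is the accuracy, and $L=\max\{1,\ln(1/\nu)\}$ for the soft margin parameter $\nu$.
\end{abstract}

\section{Introduction}

Optimization problems built from large data sets often have many constraints
that share long common parts. Consider
\begin{equation}\label{eq:original}
  \min_{x\in X\subseteq\R^n} f(x)\quad\text{s.t.}\quad Ax\ge b,
\end{equation}
where $A$ has $m$ rows, and $X$ and $f$ are arbitrary. Kurokawa, Mitsuboshi,
Hamasaki, Hatano, Takimoto and Rahmanian~\cite{K} store the rows of $(A,b)$ as
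the paths of a decision diagram $(V,E)$. Their main theorem
\cite[Theorem~1]{K} says that the $m$ constraints can be exchanged for $|E|$
constraints in $|V|$ additional variables. Their second principal result
\cite[Theorems~3 and~4]{K} bounds the number of rounds of a boosting algorithm
that runs on the diagram.

In this paper, we prove both results at full strength, without using any lemma
of~\cite{K}. For the main theorem, we remove the additional variables one at a
time. Each removal leaves a system of the same kind on a graph with one node
fewer, and the last system is $Ax\ge b$ itself. Every step is an equivalence, so
the two implications are proved together, and no shortest-path solution has to
be constructed and verified.

For the iteration bound, we follow just one number in each round: the value of
the constraint that has just been added. This number must drop, and a drop of
$r$ raises the regularized optimum by a multiple of $r^2$. The constraint
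involves edges that carry at most one unit of flow in total, which saves a factor
of the depth. Table~\ref{tab:summary} compares the proofs.

\begin{table}[h]
\centering
\caption{Ingredients of the proofs in~\cite{K} and in this paper.}
\label{tab:summary}
\begin{tabular}{lp{6.2cm}p{5cm}}
\toprule
 & Kurokawa et al. & This paper\\
\midrule
Main theorem & summation along paths; construction and verification of a
shortest-path solution & one elimination step, repeated\\[3pt]
Iteration bound & layering, edge duplication, strong duality, KKT conditions,
line search, a cited recurrence lemma & the same elimination lemma,
a second derivative, a telescoping sum\\[3pt]
Number of rounds & $144D^2L/\eps^2$ & $48DL/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

The two gains differ in size. The shortest-path proof of the main theorem can
also be written in a few lines, and elimination is a classical tool. Against that
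version, we claim fewer ingredients but no saving in length. The large saving is
in the iteration bound, where the linear dependence on $D$ is also, to our
knowledge, new.

\section{Related work}

The diagrams used here were introduced by Fujita, Hatano and
Takimoto~\cite{FHT}. The proof of the main theorem in~\cite{K} is an instance of
the standard correspondence between distances and node potentials
\cite[Chapter~8]{S03}. Our step is Fourier--Motzkin elimination
\cite[Chapter~12]{S86}. Its graph form is familiar from temporal constraint
networks~\cite{DMP} and from state elimination in automata~\cite{BM}.
Kurokawa et al.\ themselves use it, at nodes of indegree or outdegree one, as a
heuristic for shrinking diagrams. We apply it to every internal node to obtain
their theorem.

The boosting algorithm is a version of ERLPBoost, due to Warmuth, Glocer and
Vishwanathan~\cite{WGV}, and the analysis in~\cite{K} follows their dual
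argument. Over the capped simplex, Mitsuboshi, Hatano and Takimoto~\cite{MHT},
building on Shalev-Shwartz and Singer~\cite{SS}, give a shorter analysis by
viewing ERLPBoost as a Frank--Wolfe method. It rests on Fenchel duality, the
strong convexity of entropy, and the smoothness of the conjugate of a strongly
convex function. We need no conjugate, and we prove the required convexity
directly.

ERLPBoost is also a regularized cutting-plane method, as in~\cite{TVSL}.
Quadratic growth at a minimizer and quadratic recurrences for the gap are
standard in the analysis of such methods (e.g., \cite{DR,DG}), and we borrow
both. The closest short proof we know is that of Liang
\cite[Lemma~2.2 and Proposition~2.3]{L}. It also avoids duality, but treats a
Euclidean regularizer, using a weighted sum of model values and an auxiliary
sequence of points. The idea that the newest hypothesis forces the distribution
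to move, at a cost in entropy, appears in the analysis of TotalBoost~\cite{WLR}.
We combine these ideas. Since the regularizer is uniformly small, it can be
absorbed into the gap, and no weights or auxiliary points are needed. Since we
measure movement by a single hypothesis, we avoid the factor $D$ that the
$1$-norm of flows would cost.

\section{Preliminaries}

A \emph{network} is a finite directed acyclic multigraph $(V,E)$ with a root that
has no incoming edge and a different node, the leaf, that has no outgoing edge.
The other nodes are \emph{internal}. An edge $e$ goes from $e.u$ to $e.v$. By a
\emph{path} we always mean a directed path from the root to the leaf. Given real
edge lengths, the length of a path is the sum of the lengths of its edges.

\begin{definition}[NZDD~\cite{FHT}]
A non-deterministic zero-suppressed decision diagram $G=(V,E,\Sigma,\Phi)$ is a
network with labels $\Phi(e)\subseteq\Sigma$ that are pairwise disjoint along
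each path. It \emph{represents} the family of the sets
$\Phi(P)=\bigcup_{e\in P}\Phi(e)$, where $P$ ranges over the paths.
\end{definition}

The usual definition also asks that different paths give different sets. We do
not need this condition. We write $[n]=\{1,\dots,n\}$, and $\idx(c)$ for the
support of a vector $c$.

\section{Node elimination for constraints with binary coefficients}

In this section, the rows $(a_i,b_i)$ of $(A,b)$ lie in $\{0,1\}^{n+1}$. For
$x\in\R^n$, put $x'=(x,-1)$. The following is the main theorem of~\cite{K}.

\begin{theorem}\label{thm:main}
Let $G=(V,E,[n+1],\Phi)$ represent $\{\idx(a_i,b_i)\mid i\in[m]\}$. A vector
$x\in\R^n$ satisfies $Ax\ge b$ if and only if some $s\in\R^V$ satisfies
\begin{equation}\label{eq:extended}
  s_\rt=s_\lf=0,\qquad
  s_{e.v}\le s_{e.u}+\sum_{j\in\Phi(e)}x'_j\quad(e\in E).
\end{equation}
Hence replacing $Ax\ge b$ by~\eqref{eq:extended} in problem~\eqref{eq:original}
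preserves the feasible vectors $x$, the optimal value and the optimal vectors $x$.
\end{theorem}

The idea is as follows. In a diagram without internal nodes, edges and paths are
the same thing, and there is nothing to prove. Any diagram can be brought into
this form without changing either condition on $x$. We state this for arbitrary
lengths, since we will use it again.

\begin{lemma}\label{lem:elim}
Consider a network with lengths $\ell\in\R^E$, and let $\rho\in\R$. All paths
have length at least $\rho$ if and only if the system
\[
  s_\rt=0,\qquad s_\lf=\rho,\qquad s_{e.v}\le s_{e.u}+\ell_e\quad(e\in E)
\]
has a solution.
\end{lemma}

\begin{proof}
We use induction on the number of internal nodes. If there is none, each edge is
a path, and its inequality reads $\rho\le\ell_e$. Otherwise, take an internal
node $w$. The inequalities that contain $s_w$ are the bounds
\[
  s_w\le s_{e.u}+\ell_e\quad(e\text{ enters }w),\qquad
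  s_w\ge s_{e'.v}-\ell_{e'}\quad(e'\text{ leaves }w).
\]
A value for $s_w$ exists exactly when no lower bound exceeds an upper bound, that
is, when $s_{e'.v}\le s_{e.u}+\ell_e+\ell_{e'}$ for all such pairs $(e,e')$. So
delete $w$, and for each pair add an edge from $e.u$ to $e'.v$ of length
$\ell_e+\ell_{e'}$. The system of the new network is solvable exactly when the
old one is. The new edges abbreviate the passages through $w$, so acyclicity and
the set of path lengths are preserved, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\ell_e=\sum_{j\in\Phi(e)}x'_j$ and $\rho=0$. As labels along a path are
disjoint, the path lengths are exactly the numbers $a_i^\top x-b_i$, $i\in[m]$.
\end{proof}

\section{Integer coefficients}

The same proof covers the integer encodings of~\cite{K}. Let a label be a pair
$(j,c)$ that contributes $c\,x'_j$ to the length of its edge. Encode a row either
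by one pair for each nonzero coefficient, or by one pair $(j,\pm2^k)$ for each
nonzero binary digit of a coefficient. In both cases the path of row $i$ has
length $a_i^\top x-b_i$, and Lemma~\ref{lem:elim} applies.

\section{Soft margin optimization}

We recall the setting of~\cite[Section~6]{K}. A sample of $m$ labeled binary
vectors is stored in an NZDD $G$ over $[n+1]$, with one path assigned to each
example. Let $m_e\ge1$ count the examples whose path uses $e$, and put
$d^0_e=m_e/m$. Edges carry signs $\sign(e)\in\{\pm1\}$ that record the class.
Indices carry signs $\sign(j)\in\{\pm1\}$, negative only for the bias index
$n+1$. The particular signs play no role below.

A \emph{unit flow} is a vector $d\in\R^E_{\ge0}$ that is conserved at internal
nodes and sends one unit from the root to the leaf. Being an average of paths,
$d^0$ is a unit flow. Fix $\nu\in(0,1]$, and let $\calD$ be the compact convex
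set of unit flows with $d\le d^0/\nu$. For $j\in[n+1]$ and nonempty
$J\subseteq[n+1]$, define
\[
  E_j=\{e\mid j\in\Phi(e)\},\qquad
  h_j(d)=\sign(j)\sum_{e\in E_j}\sign(e)\,d_e,\qquad
  \Gamma(J)=\min_{d\in\calD}\max_{j\in J}h_j(d).
\]
The linear program $\Gamma([n+1])$ is problem~(8) of~\cite{K}, the dual of their
compressed soft margin problem. We denote its value by $\gamma^\star$. The aim is
to find a small set $J$ of hypotheses for which $\Gamma(J)$ is close to
$\gamma^\star$.

\subsection{ERLPBoost on the diagram}

Let $D$ be the largest number of edges on a path, and let
$L=\max\{1,\ln(1/\nu)\}$. For an accuracy $0<\eps\le2$, set
\[
  \eta=\frac{4DL}{\eps}\ge2,\qquad
  R(d)=\frac1\eta\sum_{e\in E}\Bigl(d_e\ln\frac{d_e}{d^0_e}-d_e+d^0_e\Bigr),
\]
with $0\ln0=0$. Algorithm~2 of~\cite{K} starts from $d^0$ and
$p_0=-\infty$.\footnote{The initial value is implicit in~\cite{K}, and one
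calculation there uses $p_0=0$. With that choice, the run is the same unless
$h_{j_1}(d^0)\le\eps/2$. In that case it stops with $T=0$ and outputs the zero
function, whose margin is $0\ge g-\eps/2$. Since $|h_j|\le1$ by
Lemma~\ref{lem:flow}, this always happens when $\eps\ge2$. So neither the
convention nor the range of $\eps$ loses anything.}
Round $t=1,2,\dots$ is as follows.
\begin{enumerate}
\item Receive from the weak learner an index $j_t$ with $h_{j_t}(d^{t-1})\ge g$,
where $g$ is a fixed number unknown to the algorithm. Define
\[
  F_t(d)=\max_{q\in[t]}h_{j_q}(d)+R(d),\qquad U_t=\min_{q\in[t]}F_q(d^{q-1}).
\]
\item If $U_t-p_{t-1}\le\eps/2$, put $T=t-1$, solve the linear program
$\Gamma(J_T)$ for $J_T=\{j_1,\dots,j_T\}$, and stop. Its optimal multipliers are
the output weights.
\item Otherwise, let $d^t$ minimize $F_t$ over $\calD$, and put $p_t=F_t(d^t)$.
\end{enumerate}
The next theorem contains Theorems~3 and~4 of~\cite{K}.

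\begin{theorem}\label{thm:boost}
The algorithm stops with
\[
  T+1<\frac{48DL}{\eps^2}\qquad\text{and}\qquad
  \Gamma(J_T)\ge g-\tfrac34\eps.
\]
If each $j_t$ maximizes $h_j(d^{t-1})$ over $j\in[n+1]$, then
$\Gamma(J_T)\ge\gamma^\star-\frac34\eps$, and one of the flows $d^0,\dots,d^T$
satisfies $\max_jh_j(d)\le\gamma^\star+\frac34\eps$.
\end{theorem}

\subsection{Analysis of the algorithm}

We prepare two lemmas. The first gives the ranges of the quantities involved.

\begin{lemma}\label{lem:flow}
For $d\in\calD$ and $j\in[n+1]$, we have
$|h_j(d)|\le\sum_{e\in E_j}d_e\le1$ and $0\le R(d)\le\eps/4$.
\end{lemma}

\begin{proof}
Suppose that every path has at most $k$ edges in a set $S\subseteq E$.
Lemma~\ref{lem:elim}, with $\ell=-\mathbf 1_S$ and $\rho=-k$, gives $s$ with
$\mathbf 1_S(e)\le s_{e.u}-s_{e.v}$. By conservation of flow,
\[
  \sum_{e\in S}d_e\le\sum_{e\in E}d_e(s_{e.u}-s_{e.v})=s_\rt-s_\lf=k.
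\]
Taking $S=E_j$ and $k=1$ proves the first claim. Taking $S=E$ gives
$\sum_ed_e\le D$, and likewise for $d^0$. Each summand of $R$ is nonnegative, and
$d_e\le d^0_e/\nu$ gives
\[
  \eta R(d)\le(L-1)\sum_ed_e+\sum_ed^0_e\le LD=\eta\eps/4.\qedhere
\]
\end{proof}

The second lemma says that changing the value of any one hypothesis has a
quadratic cost.

\begin{lemma}\label{lem:growth}
If $d^t$ minimizes $F_t$ over $\calD$, then for all $d\in\calD$ and $j\in[n+1]$,
\[
  F_t(d)-F_t(d^t)\ge\frac{\bigl(h_j(d)-h_j(d^t)\bigr)^2}{2\eta}.
\]
\end{lemma}

\begin{proof}
Put $y=d-d^t$, $r=h_j(y)$ and $z=d^t+\lambda y\in\calD$. In the sums below we
omit the edges with $y_e=0$, so that $z_e>0$ for $0<\lambda<1$. By
Lemma~\ref{lem:flow} and the Cauchy--Schwarz inequality,
\[
  \eta\,\frac{\mathrm d^2}{\mathrm d\lambda^2}R(z)
  =\sum_{e\in E}\frac{y_e^2}{z_e}
  \ge\Bigl(\sum_{e\in E_j}z_e\Bigr)\Bigl(\sum_{e\in E_j}\frac{y_e^2}{z_e}\Bigr)
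  \ge\Bigl(\sum_{e\in E_j}|y_e|\Bigr)^2\ge r^2.
\]
Since $F_t-R$ is convex, the continuous function
$\psi(\lambda)=F_t(z)+\lambda(1-\lambda)r^2/(2\eta)$ is convex on $[0,1]$.
Together with $F_t(z)\ge F_t(d^t)$, this gives
\[
  F_t(d)-F_t(d^t)=\psi(1)-\psi(0)
  \ge\frac{\psi(\lambda)-\psi(0)}{\lambda}
  \ge(1-\lambda)\frac{r^2}{2\eta}.
\]
Let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Suppose that the algorithm completes $N\ge2$ rounds without stopping. As $F_t$ is
nondecreasing in $t$, we have $p_1\le\dots\le p_{N-1}<U_N-\eps/2$. Thus the gaps
\[
  \alpha_t=U_N-\eps/4-p_t\qquad(1\le t\le N-1)
\]
all exceed $\eps/4$. For these $t$ we have $F_t(d^{t-1})\ge U_N>p_{t-1}$, so the
maximum in $F_t(d^{t-1})$ is attained by the new index $j_t$. From
$0\le R\le\eps/4$ we get $h_{j_t}(d^{t-1})\ge U_N-\eps/4$ and
$h_{j_t}(d^t)\le p_t$. Therefore
\[
  \alpha_t\le h_{j_t}(d^{t-1})-h_{j_t}(d^t)\le2\le\eta.
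\]
For $2\le t\le N-1$, Lemma~\ref{lem:growth} now gives
\[
  \alpha_{t-1}-\alpha_t=p_t-p_{t-1}
  \ge F_{t-1}(d^t)-F_{t-1}(d^{t-1})\ge\frac{\alpha_t^2}{2\eta},
\]
and hence
\[
  \frac1{\alpha_t}-\frac1{\alpha_{t-1}}
  \ge\frac1{\alpha_t}-\frac1{\alpha_t+\alpha_t^2/(2\eta)}
  =\frac1{2\eta+\alpha_t}\ge\frac1{3\eta}.
\]
Summing, and using $1/\alpha_1\ge1/\eta$, we obtain
$4/\eps>1/\alpha_{N-1}\ge(N+1)/(3\eta)$. So $N+1<12\eta/\eps=48DL/\eps^2$. This
also holds for $N=1$, because the right side is at least $12$. Thus the algorithm
stops, and $T$ obeys the stated bound.

At the stop, the bounds $0\le R\le\eps/4$ give
\[
  g\le U_{T+1}\le p_T+\eps/2\le\Gamma(J_T)+\tfrac34\eps.
\]
If the learner always maximizes, we may take $g=\gamma^\star$. In that case an
index $q$ attaining the minimum in $U_{T+1}$ also satisfies
$\max_jh_j(d^{q-1})\le U_{T+1}\le\gamma^\star+\frac34\eps$, because
$\Gamma(J_T)\le\gamma^\star$.
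\end{proof}

\section{Conclusion}

Eliminating the node variables of the formulation of Kurokawa et al.\ returns the
original constraints, which proves their main theorem in one induction. The same
lemma bounds the flow seen by each hypothesis. This leads to a short proof of
their iteration bound, with linear instead of quadratic dependence on the depth.

\begin{thebibliography}{99}

\bibitem{BM} J.~A. Brzozowski and E.~J. McCluskey.
Signal flow graph techniques for sequential circuit state diagrams.
\emph{IEEE Transactions on Electronic Computers}, EC-12, 1963.

\bibitem{DMP} R.~Dechter, I.~Meiri and J.~Pearl.
Temporal constraint networks. \emph{Artificial Intelligence}, 49, 1991.

\bibitem{DG} M.~D\'iaz and B.~Grimmer.
Optimal convergence rates for the proximal bundle method. arXiv:2105.07874, 2021.

\bibitem{DR} Y.~Du and A.~Ruszczy\'nski.
Rate of convergence of the bundle method. arXiv:1609.00842, 2016.

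\bibitem{FHT} T.~Fujita, K.~Hatano and E.~Takimoto.
Boosting over non-deterministic ZDDs.
\emph{Theoretical Computer Science}, 806, 2020.

\bibitem{K} Y.~Kurokawa, R.~Mitsuboshi, H.~Hamasaki, K.~Hatano, E.~Takimoto and
H.~Rahmanian. Extended formulations via decision diagrams.
arXiv:2211.06065, 2022.

\bibitem{L} J.~Liang.
Primal-dual proximal bundle and conditional gradient methods for convex problems.
arXiv:2412.00585, 2024.

\bibitem{MHT} R.~Mitsuboshi, K.~Hatano and E.~Takimoto.
Boosting as Frank-Wolfe. arXiv:2209.10831, 2022.

\bibitem{S86} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{S03} A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SS} S.~Shalev-Shwartz and Y.~Singer.
On the equivalence of weak learnability and linear separability: new relaxations
and efficient boosting algorithms. \emph{Machine Learning}, 80, 2010.

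\bibitem{TVSL} C.~H. Teo, S.~V.~N. Vishwanathan, A.~Smola and Q.~V. Le.
Bundle methods for regularized risk minimization.
\emph{Journal of Machine Learning Research}, 11:311--365, 2010.

\bibitem{WGV} M.~K. Warmuth, K.~A. Glocer and S.~V.~N. Vishwanathan.
Entropy regularized LPBoost. In \emph{Proceedings of ALT}, 2008.

\bibitem{WLR} M.~K. Warmuth, J.~Liao and G.~R\"atsch.
Totally corrective boosting algorithms that maximize the margin.
In \emph{Proceedings of ICML}, 2006.

\end{thebibliography}
\end{document}
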